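\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bE}{{\boldsymbol{E}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bW}{{\boldsymbol{W}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bTh}{{\boldsymbol{\Theta}}}
\newcommand{\bDel}{{\boldsymbol{\Delta}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\Ds}{\mathbf{D}^{(s)}}
\newcommand{\Sphi}{\mathcal{S}_{++}^m(\phi)}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
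\DeclareMathOperator{\Tr}{Tr}

\title{Indirect Gaussian Graph Learning:\\ A Short Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the error bound of She, Tang and Zhang for
the fixed points of indirect Gaussian graph learning. Using a symmetry between
the auxiliary matrix and the working residual, we split the nonconvex
criterion exactly into a graphical lasso criterion, a perfect square, and a
remainder that is stationary at the reference point. The effective noise and
the optimality condition of a fixed point are both read off from this
splitting, and adding the two leads to the bound with its original constants.
The argument applies to every differentiable loss and does not need a
Lipschitz gradient.
\end{abstract}

\section{Introduction}\label{sec:intro}

For Gaussian observations, a sparse dependency graph is commonly estimated by
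the graphical lasso \citep{yuan2007,friedman2008}. When the data are binary,
count-valued or contaminated, one may have a sensible loss for each variable
but no workable joint likelihood. \cite{she2016indirect} proposed indirect
Gaussian graph learning (iGGL) for this situation. Their criterion couples
the marginal losses through an auxiliary matrix, and their algorithm solves a
sequence of graphical lasso problems. The main guarantee, Theorem 4 of that
paper, bounds the error of \emph{every} fixed point of the algorithm, although
the criterion is not convex.

Several general tools are available for bounds of this kind.
\cite{huang2012} derived a basic inequality for the symmetrized Bregman
divergence from the optimality conditions of a convex $\ell_1$-penalized
problem, with the graphical lasso among their examples. \cite{loh2015} and
\cite{elsener2018} studied stationary points of nonconvex problems, the latter
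by means of the two point inequality of \cite{vandegeer2016}, and
\cite{she2021} treated fixed points of general Bregman surrogates. Before such
ideas can be used for iGGL, one has to deal with its auxiliary matrix, which is
as large as the data, is tied to the parameter of interest by a matrix square
root, and enters the definition of the noise implicitly.

This takes up most of the original proof, which is the only one we know of.
The auxiliary matrix at the truth is constructed as a limit point of an
iteration, using a sufficient-decrease estimate. The noise is then identified
through a five-part lemma on the surrogate and its derivatives, together with
two chain-rule expansions that involve the derivative of an inner minimizer.
Finally, an equivalence theorem and a strengthened optimality inequality for
the one-sided Bregman divergence lead to a lasso-type calculation.

Our proof rests instead on one \emph{exact splitting} of the criterion, which
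holds for arbitrary differentiable losses. The surrogate is the same
expression with one term frozen. The splitting displays the inner minimizer,
the noise and the graphical lasso subproblem at once. No iteration is
analyzed, neither the inner minimizer nor the matrix square root is
differentiated, and the one-sided divergence does not appear. The closing
$\ell_1$ calculation is standard, and we claim no novelty for it.

Section \ref{sec:method} recalls the method and states the splitting. Section
\ref{sec:theory} states the error bound, and Section \ref{sec:conc} concludes.
The proofs are in the appendices and use no result from the papers cited
above.

We write $\langle\bU,\bV\rangle=\Tr\{\bU^T\bV\}$. The symbols $\|\cdot\|_F$,
$\|\cdot\|_1$ and $\|\cdot\|_{\max}$ stand for the entrywise $\ell_2$,
$\ell_1$ and $\ell_\infty$ norms, and $\bU_{\mathcal J}$ keeps the entries of
$\bU$ indexed by $\mathcal J$. For $\phi>0$, let $\Sphi$ be the convex set of
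symmetric $m\times m$ matrices with $\bzero\prec\bW\preceq\bI/\phi$, and let
$\mathcal Z=\Sphi\times\real^{n\times m}$. Gradients in $\bW$ are taken in the
space of symmetric matrices, and relative to $\Sphi$ at boundary points.

\section{Splitting the Indirect Criterion}\label{sec:method}

\subsection{The criterion and its surrogate}

Let $\bY\in\real^{n\times m}$ be the data, $\bM\in\real^{n\times m}$ a known
mean term, and $\bar l(\cdot)=\bar l(\cdot\,;\bY)$ a differentiable loss on
$\real^{n\times m}$, for instance a sum of marginal losses. To a pair
$(\bW,\bC)\in\mathcal Z$ we attach
\[
\bB=(\bI-\phi\bW)^{1/2},\qquad \bTh=\bM+\bC\bB .
\]
Superscripts and hats are inherited, so that $\bB^-$ and $\bTh^-$ belong to
$(\bW^-,\bC^-)$. With a penalty $P$, the criterion of \cite{she2016indirect}
is
\begin{equation}\label{crit}
F(\bW,\bC)=\frac1\phi\,\bar l(\bTh)+\frac12\Tr\{\bC\bW\bC^T\}
-\frac n2\log\det\bW+P(\bW).
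\end{equation}
Given a reference pair $(\bW^-,\bC^-)$, the surrogate
$g(\bW,\bC;\bW^-,\bC^-)$ is \eqref{crit} with $\bar l(\bTh)$ replaced by
\begin{equation}\label{model}
\bar l(\bTh^-)+\langle\nabla\bar l(\bTh^-),\bTh-\bTh^-\rangle
+\frac12\|\bTh-\bTh^-\|_F^2 .
\end{equation}
One step of iGGL minimizes $g$ over $\mathcal Z$. The \emph{working residual}
and the \emph{working covariance} of a pair are
\begin{equation}\label{RS}
\bR(\bW,\bC)=\bTh-\bM-\nabla\bar l(\bTh),\qquad
\bS(\bW,\bC)=\frac1n\,\bR(\bW,\bC)^T\bR(\bW,\bC).
\end{equation}

\subsection{Exchanging the auxiliary matrix and the residual}

\begin{theorem}\label{th:split}
Fix $(\bW^-,\bC^-)\in\mathcal Z$. Put $\bR=\bR(\bW^-,\bC^-)$,
$\bS=\bS(\bW^-,\bC^-)$ and
\[
h(\bTh)=\bar l(\bTh)-\frac12\|\bTh-\bM-\bR\|_F^2,\qquad
Q(\bW)=\langle\bS,\bW\rangle-\log\det\bW .
\]
Then $\nabla h(\bTh^-)=\bzero$, and at every $(\bW,\bC)\in\mathcal Z$,
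\begin{align}
F-P&=\frac n2\,Q(\bW)+\frac1{2\phi}\|\bC-\bR\bB\|_F^2+\frac1\phi\,h(\bTh),
\label{splitF}\\
g-P&=\frac n2\,Q(\bW)+\frac1{2\phi}\|\bC-\bR\bB\|_F^2+\frac1\phi\,h(\bTh^-).
\label{splitg}
\end{align}
In particular,
\begin{equation}\label{Cstar}
\bC^\star(\bW;\bW^-,\bC^-):=\argmin_{\bC}g(\bW,\bC;\bW^-,\bC^-)=\bR\bB .
\end{equation}
\end{theorem}

The proof, in Appendix \ref{apdx:split}, consists in noticing that a certain
quadratic form is symmetric in $\bC$ and $\bR$. In probabilistic terms, this
is the familiar reversibility of a Gaussian autoregression, here with
coefficient $\bB$ and stationary covariance $\bW^{-1}$.

The minimizer \eqref{Cstar} and the resulting graphical lasso subproblem are
due to \cite{she2016indirect}, who obtained them by solving a ridge problem.
What shortens the analysis is \eqref{splitF}, an identity for the non-Gaussian
criterion itself. It also contains their Gaussian equivalence result (their
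Theorem 1). Indeed, for $\bar l(\bTh)=\|\bTh-\bY\|_F^2/2$ we have
$\bR=\bY-\bM$ and $h=0$, so $\min_{\bC}F=(n/2)Q+P$ for every $\bM$ and every
penalty. The two criteria therefore have the same optimal $(\bM,\bW)$,
provided that the Gaussian problem has solutions and all of them satisfy
$\bW\preceq\bI/\phi$.

\section{Statistical Analysis}\label{sec:theory}

From now on $P(\bW)=(n/2)\lambda\|\bW\|_1$. We use the notions of fixed point,
noise and error introduced by \cite{she2016indirect}. A pair
$(\hat\bW,\hat\bC)\in\mathcal Z$ is a \emph{fixed point} if it minimizes
$g(\cdot,\cdot\,;\hat\bW,\hat\bC)$ over $\mathcal Z$.

Let $\bW^*\in\Sphi$ be the target, $\mathcal J^*$ the index set of its nonzero
entries, and $J^*=|\mathcal J^*|$. Let $\bC^*$ be any solution of
\begin{equation}\label{self}
\bC^*=\bC^\star(\bW^*;\bW^*,\bC^*);
\end{equation}
existence is settled in Lemma \ref{lem:exist} below. The \emph{effective
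noise} is
\begin{equation}\label{noise}
\bE=-\frac2n\,\nabla_{\bW}\Big[(F-P)\big(\bW,\bC^\star(\bW;\bW^*,\bC^*)\big)
\Big]\Big|_{\bW=\bW^*}.
\end{equation}
Errors are measured by the symmetrized Bregman divergence
\[
\Ds(\bW_1,\bW_2)=\frac12\langle\bW_2^{-1}-\bW_1^{-1},\bW_1-\bW_2\rangle ,
\]
which is nonnegative because $-\bW^{-1}$ is the gradient of the convex
function $-\log\det\bW$.

\begin{theorem}\label{th:err}
Let $K\ge0$ and $\vartheta>0$ be such that, for all $\bW\in\Sphi$,
\begin{equation}\label{reg}
(1+1/\vartheta)\|(\bW-\bW^*)_{\mathcal J^*}\|_1\le
\|(\bW-\bW^*)_{\mathcal J^{*c}}\|_1+K\{J^*\Ds(\bW,\bW^*)\}^{1/2}.
\end{equation}
Let $\lambda=(2A+2\vartheta+1)\lambda_0$ with $A\ge0$. If
$\|\bE\|_{\max}\le\lambda_0$, then for every fixed point $(\hat\bW,\hat\bC)$,
\begin{equation}\label{bound}
\Ds(\hat\bW,\bW^*)+\Tr\{(\hat\bW-\bW^*)(\hat\bS-\bS^*)\}
\le(\vartheta+A)^2K^2\lambda_0^2J^*,
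\end{equation}
where $\hat\bS=\bS(\hat\bW,\hat\bC)$ and $\bS^*=\bS(\bW^*,\bC^*)$.
\end{theorem}

\begin{corollary}\label{cor:subexp}
Let $c_1>0$ and $c_2,\alpha\ge0$. Suppose that each entry of $\bE$ satisfies
$\mathbb E\exp(se_{jk})\le\exp\{c_1s^2/(2n)\}$ whenever $c_2|s|\le n$, and
that
\[
n\ge\frac{c_2^2}{c_1}(4+2\alpha)\log m,\qquad
\lambda_0\ge t_0:=\Big\{\frac{c_1(4+2\alpha)\log m}{n}\Big\}^{1/2}.
\]
Assume \eqref{reg} and choose $\lambda$ as in Theorem \ref{th:err}. With
probability at least $1-2m^{-\alpha}$, all fixed points satisfy
\eqref{bound}.
\end{corollary}

The proofs are in Appendix \ref{apdx:stat}. Theorem \ref{th:err} is Theorem 4
of \cite{she2016indirect}, with the same regularity condition and constants,
but without their assumption that $\nabla\bar l$ is $1$-Lipschitz. They write
$\bS(\bW,\bC)=\bB^{-1}\bC^T\bC\bB^{-1}/n$. By \eqref{Cstar}, both
$(\hat\bW,\hat\bC)$ and $(\bW^*,\bC^*)$ satisfy $\bC=\bR(\bW,\bC)\bB$, so at
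these pairs their expression equals \eqref{RS} whenever it is defined. Formula
\eqref{RS} covers singular $\bB$ as well. As in the original, the trace term
in \eqref{bound} is zero for the quadratic loss, and nothing is asserted about
its sign in general.

The proof of their Corollary 1 takes $\lambda_0=t_0$, whereas its printed
statement corresponds to $\lambda_0=\sqrt{c_1}\,t_0$. Corollary
\ref{cor:subexp} includes the first choice, and also the second when
$c_1\ge1$.

It remains to say when the noise is defined.

\begin{lemma}\label{lem:exist}
The solutions of \eqref{self} are the stationary points of $F(\bW^*,\cdot)$.
One exists if $\bar l$ is bounded below by an affine function, and so in
particular if $\bar l$ is convex or bounded below.
\end{lemma}

A lower bound is also used, tacitly, in the original construction of $\bC^*$,
and a Lipschitz gradient alone is not enough. For $n=m=1$, $M=0$,
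$\phi W^*=1/2$ and $\bar l(\theta)=\theta-\theta^2/2$, equation \eqref{self}
reads $C^*=C^*-1/\sqrt2$. Theorem \ref{th:err} itself needs no lower bound: it
holds for every $\bC^*$ that satisfies \eqref{self}.

\section{Conclusion}\label{sec:conc}

We have shown that the iGGL criterion differs from a graphical lasso criterion
by a square and a stationary remainder, and that the error bound for fixed
points follows from this in a few lines. The argument also explains why the
bound is indifferent to the convexity and the curvature of the loss. Once the
working residual is formed, the loss survives only in the remainder, which
contributes neither to the update nor to the noise.

\appendix

\section{Proof of Theorem \ref{th:split}}\label{apdx:split}

Since $\bB$ is symmetric and $\bB^2+\phi\bW=\bI$,
\[
\|\bR-\bC\bB\|_F^2+\phi\Tr\{\bC\bW\bC^T\}
=\|\bR\|_F^2+\|\bC\|_F^2-2\Tr\{\bC\bB\bR^T\}.
\]
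The right-hand side is unchanged when $\bC$ and $\bR$ are exchanged. Hence
\begin{equation}\label{swap}
\|\bR-\bC\bB\|_F^2+\phi\Tr\{\bC\bW\bC^T\}
=\|\bC-\bR\bB\|_F^2+n\phi\langle\bS,\bW\rangle .
\end{equation}
By the definition of $h$, we have
$\bar l(\bTh)=h(\bTh)+\|\bR-\bC\bB\|_F^2/2$. Inserting this in \eqref{crit}
and using \eqref{swap} gives \eqref{splitF}.

The definition of $\bR$ says that $\nabla h(\bTh^-)=\bzero$. Thus
\eqref{model} equals $h(\bTh^-)+\|\bTh-\bM-\bR\|_F^2/2$, because these two
quadratics in $\bTh$ have the same value, gradient and Hessian at $\bTh^-$.
Passing from $F$ to $g$ therefore replaces $h(\bTh)$ by $h(\bTh^-)$, which is
\eqref{splitg}. There $\bC$ occurs only in the square, and \eqref{Cstar}
follows. \qed

\section{Proofs of Theorem \ref{th:err}, Corollary \ref{cor:subexp} and Lemma
\ref{lem:exist}}\label{apdx:stat}

\begin{proof}[Proof of Theorem \ref{th:err}]
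Put $\bDel=\hat\bW-\bW^*$, $a=\|\bDel_{\mathcal J^*}\|_1$,
$b=\|\bDel_{\mathcal J^{*c}}\|_1$, $D=\Ds(\hat\bW,\bW^*)$ and
$\tau=\vartheta+A$.

First take $(\bW^*,\bC^*)$ as the reference pair in Theorem \ref{th:split}.
Along $\bC=\bR^*\bB$, the square in \eqref{splitF} is zero and
$\bTh=\bM+\bR^*(\bI-\phi\bW)$. So the function differentiated in \eqref{noise}
is
\[
\frac n2\,Q^*(\bW)+\frac1\phi\,h^*\big(\bM+\bR^*(\bI-\phi\bW)\big).
\]
The argument of $h^*$ is affine in $\bW$, and by \eqref{self} it equals
$\bTh^*$ at $\bW=\bW^*$. As $\nabla h^*(\bTh^*)=\bzero$, we get
$\bE=-\nabla Q^*(\bW^*)=\bW^{*-1}-\bS^*$. Consequently
\begin{equation}\label{attruth}
\langle\bW^{*-1}-\bS^*,\bDel\rangle\le\lambda_0(a+b).
\end{equation}

Next take $(\hat\bW,\hat\bC)$ as the reference pair. By \eqref{splitg},
$\hat\bW$ minimizes $\hat Q+\lambda\|\cdot\|_1$ over $\Sphi$. For $0<t\le1$,
the matrix $\hat\bW-t\bDel$ lies in $\Sphi$. Since $\bDel=\hat\bW$ outside
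$\mathcal J^*$, its $\ell_1$ norm is at most $\|\hat\bW\|_1+t(a-b)$. Hence
$\hat Q(\hat\bW)-\hat Q(\hat\bW-t\bDel)\le\lambda t(a-b)$. Dividing by $t$ and
letting $t\downarrow0$ gives
\begin{equation}\label{atfixed}
\langle\hat\bS-\hat\bW^{-1},\bDel\rangle\le\lambda(a-b).
\end{equation}

Add \eqref{attruth} and \eqref{atfixed}, and use $\lambda=(2\tau+1)\lambda_0$,
$\tau\ge\vartheta$ and \eqref{reg}:
\begin{align*}
2D+\langle\hat\bS-\bS^*,\bDel\rangle
&\le2\tau\lambda_0\{(1+1/\tau)a-b\}\\
&\le2\tau\lambda_0K(J^*D)^{1/2}
\le\varepsilon D+\varepsilon^{-1}\tau^2K^2\lambda_0^2J^*
\end{align*}
for every $\varepsilon>0$. The choice $\varepsilon=1$ is \eqref{bound}.
\end{proof}

The step leading to \eqref{atfixed} is the two point argument of
\cite{vandegeer2016}. Obtaining the symmetrized divergence directly from
first-order conditions follows \citet[Lemma 1]{huang2012}. The last display,
including the freedom in $\varepsilon$, is as in \cite{she2016indirect}.

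\begin{proof}[Proof of Corollary \ref{cor:subexp}]
The condition on $n$ makes $s=\pm nt_0/c_1$ admissible. Markov's inequality
for $\exp(se_{jk})$ then gives
$\mathbb P(|e_{jk}|>t_0)\le2\exp\{-nt_0^2/(2c_1)\}=2m^{-2-\alpha}$. Sum over
the $m^2$ entries and apply Theorem \ref{th:err}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
Given any $\bC^-$, use \eqref{splitF} with reference pair $(\bW^*,\bC^-)$.
Since $\nabla h(\bTh^-)=\bzero$, the gradient of $F(\bW^*,\cdot)$ at $\bC^-$
is $(\bC^--\bR\bB^*)/\phi$. By \eqref{Cstar}, it vanishes exactly when $\bC^-$
solves \eqref{self}. If $\bar l$ has an affine minorant, then $\bW^*\succ\bzero$
makes the continuous function $F(\bW^*,\cdot)$ tend to infinity with
$\|\bC\|_F$. It therefore has a minimizer, which is a stationary point.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Elsener and van de Geer(2018)]{elsener2018}
Elsener, A. and van de Geer, S. (2018).
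Sharp oracle inequalities for stationary points of nonconvex penalized
M-estimators. arXiv:1802.09733.

\bibitem[Friedman et~al.(2008)]{friedman2008}
Friedman, J., Hastie, T., and Tibshirani, R. (2008).
Sparse inverse covariance estimation with the graphical lasso.
\emph{Biostatistics}, 9:432--441.

\bibitem[Huang and Zhang(2012)]{huang2012}
Huang, J. and Zhang, C.-H. (2012).
Estimation and selection via absolute penalized convex minimization and its
multistage adaptive applications.
\emph{Journal of Machine Learning Research}, 13:1839--1864. arXiv:1112.6363.

\bibitem[Loh and Wainwright(2015)]{loh2015}
Loh, P.-L. and Wainwright, M.~J. (2015).
Regularized M-estimators with nonconvexity: Statistical and algorithmic theory
for local optima.
\emph{Journal of Machine Learning Research}, 16:559--616. arXiv:1305.2436.

\bibitem[She et~al.(2016)]{she2016indirect}
She, Y., Tang, S., and Zhang, Q. (2016).
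Indirect Gaussian graph learning beyond Gaussianity. arXiv:1610.02590.

\bibitem[She et~al.(2021)]{she2021}
She, Y., Wang, Z., and Jin, J. (2021).
Analysis of generalized Bregman surrogate algorithms for nonsmooth nonconvex
statistical learning.
\emph{Annals of Statistics}, 49:3434--3459. arXiv:2112.09191.

\bibitem[van de Geer(2016)]{vandegeer2016}
van de Geer, S. (2016).
\emph{Estimation and Testing under Sparsity}.
Lecture Notes in Mathematics 2159. Springer.

\bibitem[Yuan and Lin(2007)]{yuan2007}
Yuan, M. and Lin, Y. (2007).
Model selection and estimation in the Gaussian graphical model.
\emph{Biometrika}, 94:19--35.

\end{thebibliography}

\end{document}
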